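# Adaptive Posterior Contraction Rates for Density Derivatives under Dirichlet Mixtures of Normals

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider estimating the derivatives of a density on $\mathbb R^d$ by a Dirichlet process location mixture of normals, with a prior on the common covariance matrix $\Sigma$. The true density is bounded and has stretched exponential tails, and its smoothness is measured by how well normal mixtures approximate it in the Hellinger distance. For the inverse-Wishart prior, $d\ge2$ and unknown isotropic smoothness $\beta$, the posterior of every derivative of order $m<\beta$ contracts in $L_1$ and $L_2$ at the minimax rate $n^{-(\beta-m)/(2\beta+d)}$, up to a logarithmic factor. If $\Sigma^{-1/2}$ is Wishart instead, the corresponding result holds in every dimension for mixed partial derivatives under unknown anisotropic smoothness. The rates follow from two structural results: a bound with no bias term on the distance between a posterior draw and a kernel estimator, and an oracle inequality for $\Sigma$ that limits undersmoothing. No self-similarity is assumed.

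**AMS subject classification** Primary: 62G20, Secondary: 62G07

**Keywords** adaptation · bandwidth matrix · density derivative estimation · Dirichlet process mixture · posterior contraction rate

## 1 Introduction

Modes, ridges and gradient-based clusters of a density are defined through its derivatives. Kernel estimators of these derivatives are usually given their own bandwidth matrices (Chacón and Duong, 2013). A Bayesian analysis produces a single posterior distribution for the density, and derivatives are obtained by differentiating its draws. This works only if the posterior has selected a suitable amount of smoothing in every direction.

The standard prior for a density is the Dirichlet process mixture of normals. Its contraction in the Hellinger distance was studied by Ghosal and van der Vaart (2001, 2007). Building on Kruijer et al (2010), Shen et al (2013) proved that it adapts to unknown smoothness in any dimension, and Scricciolo (2014) obtained $L_p$-rates for univariate densities. These results concern the density and not its derivatives. Bariletto et al (2026) studied the posterior of the covariance matrix when the truth is itself a normal mixture.

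Contraction rates for density derivatives were obtained by Shen and Ghosal (2017), for B-spline priors tuned to a known smoothness, using the tests of Giné and Nickl (2011). Later results include adaptive rates for a spike-and-slab wavelet prior (Naulet, 2022) and Sobolev-norm rates for infinite-dimensional exponential families (Dolera et al, 2026). Shen and Ghosal (2017) suggested that Dirichlet mixtures should also estimate derivatives well, and they identified adaptation as a main open issue. To our knowledge, the question for multivariate Dirichlet mixtures has remained open.

The usual way to pass to a stronger norm is to discard a set of exponentially small prior probability and to use an inverse inequality on what remains (Knapik and Salomond, 2018). Let $\sigma_n=n^{-1/(2\beta+d)}$ be the optimal bandwidth. The tail of the inverse-Wishart prior only excludes kernels thinner than about $\sigma_n^{d/2}$. This suffices for $d=2$ but not for $d\ge3$. A count of mixture components bounds $\det\Sigma$ from below, but it still allows kernels that are very thin in one direction and wide in the others. Moreover, the usual lower bound for the marginal likelihood is accurate only to the order of the squared bias. If the truth has fine structure that is not worth fitting, this error can be far larger than the penalty for thin kernels.

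In this paper we answer the question of Shen and Ghosal (2017), with adaptation, for bounded light-tailed densities that satisfy the approximation condition of the Hellinger theory. We obtain minimax $L_1$- and $L_2$-rates up to logarithmic factors. They hold for the inverse-Wishart prior under isotropic smoothness when $d\ge2$, and for priors with exponential tails on $\Sigma^{-1/2}$ under arbitrary anisotropy.

The method is to compare a posterior draw with modifications of itself, so that the bias cancels. Multiplying the draw by a band-limited function gives another normal mixture, and this shows that the draw is close to a kernel estimator (Theorem 1). Thickening its kernels gives a mixture of lower complexity, and this yields an oracle inequality for $\Sigma$ (Theorem 2).

Several tools are borrowed. Discretization by moment matching is from Ghosal and van der Vaart (2001), and the stick-breaking sieve is from Shen et al (2013). The thickening map is one step of the iteration of Richardson (1972) and Lucy (1974). The accompanying ratio with mean nearly at most one is in the spirit of the e-variables of Grünwald et al (2024).

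Section 2 collects notation. Section 3 gives the two structural results, and Section 4 the rates for derivatives. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Notation

We write $\lesssim$ for an inequality up to a constant. For positive definite matrices, $A\preceq B$ means that $B-A$ is nonnegative definite, $\|A\|$ is the spectral norm, and $|\omega|_A=(\omega^TA\omega)^{1/2}$. For a kernel $g$, put $g_A(x)=(\det A)^{-1/2}g(A^{-1/2}x)$. Thus $\phi_A$ is the $N(0,A)$ density, where $\phi$ is the standard normal density. For $r\in\{0,1,\dots\}^d$, $D^r$ is the weak mixed partial derivative.

For nonnegative $f$ and $g$, let $h(f,g)=\|\sqrt f-\sqrt g\|_2$ and $\|G\|_{2,f}^2=\int G^2f$. The empirical distribution of $X_1,\dots,X_n$ is $\mathbb P_n$.

Let $\mathcal M(A)$ be the set of finite-valued functions $\phi_A*\mu$, where $\mu$ is a nonnegative measure, possibly of infinite mass. Let $\mathcal B(A)$ be the set of bounded continuous real functions whose Fourier transform is supported in $\{|\omega|_A\le1\}$.

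We fix a real even flat-top kernel $K$ (Politis and Romano, 1999). Its Fourier transform equals one near $\{|\omega|\le1\}$ and vanishes for $|\omega|\ge2$. Taking this transform in a Gevrey class of order less than two, we have
$$|K(x)|+|\nabla K(x)|\lesssim \bar K(x):=e^{-\sqrt{|x|}}.$$
Division of Fourier transforms gives $K=\phi*K^\sharp$, where $K^\sharp$ is a Schwartz function with integral one. For every probability density $f\in\mathcal M(A)$ and $t\ge1$,
$$\|f-K_{A/t^2}*f\|_1\le\|\phi-K_{I/t^2}*\phi\|_1\lesssim e^{-t^2/4},\tag{1}$$
because the Fourier transform of the last difference is $O(e^{-t^2/4})$ in every Schwartz seminorm.

## 3 Posterior behavior of the bandwidth matrix

We model the density of i.i.d. observations by
$$p=\phi_\Sigma*F,\qquad F\sim\mathrm{DP}(\alpha),\tag{2}$$
with $\Sigma$ independent of $F$. The matrix $\Sigma$ takes values in a set $\mathcal S$, which consists of all positive definite matrices, or the diagonal ones, or the scalar ones. The prior $\Pi$ does not depend on $n$, and the posterior is denoted by $\Pi_n$. We assume the following for some positive constants $c,C$.

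(A1) The finite measure $\alpha$ has a density bounded below by $c\exp(-C|x|^C)$.

(A2) There is $\kappa\ge1$ such that, for all $x>0$, $0<t<1/2$ and $A\in\mathcal S$ with $A\preceq I$,
$$\Pi(\|\Sigma^{-1}\|>x)\le Ce^{-cx^{\kappa/2}},\qquad \Pi\{(1-t)A\preceq\Sigma\preceq A\}\ge t^Ce^{-C\|A^{-1}\|^{\kappa/2}}.$$

These conditions are of the type used by Shen et al (2013). Normal base measures satisfy (A1). The inverse-Wishart prior satisfies (A2) with $\kappa=2$, as is seen by integrating the density of $\Sigma^{-1}$ over $\{A^{-1}+tE:0\preceq E\preceq I\}$. Similarly, $\kappa=1$ if $\Sigma^{-1/2}$ is Wishart, or is diagonal with independent gamma entries.

Define the complexity of a matrix $A$ by
$$N(A)=\det(I+A^{-1})^{1/2}+\|A^{-1}\|^{\kappa/2}.\tag{3}$$
The first term is the order of the number of kernels needed to cover a unit ball. The second is the cost imposed by the prior on $\Sigma$, and it is at most the first when $\kappa=1$. The function $N$ is decreasing, and $N(tA)\le t^{-C}N(A)$ for $t\le1$. We put $\Sigma_*=(I+\Sigma^{-1})^{-1}$, so that $\Sigma_*\preceq I$, $\Sigma_*\preceq\Sigma$ and $N(\Sigma_*)\lesssim N(\Sigma)$.

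Our arguments rest on the following closure properties.

**Lemma 1** *(a) If $A\preceq B$, then $\mathcal M(B)\subset\mathcal M(A)$.*

*(b) If $f,g\in\mathcal M(A)$, then $fg\in\mathcal M(A/2)$.*

*(c) There is $c_0\in(0,1/2]$ such that $1+G\in\mathcal M(A)$ whenever $G\in\mathcal B(A)$ and $\|G\|_\infty\le c_0$.*

The first theorem makes no assumption on how the data were generated.

**Theorem 1** *Suppose that (A1) and (A2) hold, and let $a\ge2$. There is $C$ such that, for all large $n$ and all data with $\max_i|X_i|\le(\log n)^a$,*
$$\Pi_n\Big\{\|p-K_H*\mathbb P_n\|_1\le(\log n)^C\sqrt{N(\Sigma)/n}\Big\}\ge1-\frac1n,\qquad H=\frac{\Sigma_*}{4\log n}.$$

Although the normal kernel has order two, a posterior draw is therefore close to a kernel estimator of infinite order. The bound has no bias term. For $\kappa=1$ it is, up to logarithmic factors, the usual bound on the stochastic error of that estimator.

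Now let the data have density $p_0$, with distribution $P_0$ and expectation $E_0$. Define
$$b(\Lambda)=\inf\Big\{h(p_0,f):f\in\mathcal M(\Lambda),\ \int f=1\Big\},\qquad \epsilon_n^2=\inf_{\Lambda\in\mathcal S,\ \Lambda\preceq I}\Big\{b^2(\Lambda)+\frac{N(\Lambda)}n\Big\}.\tag{4}$$
We assume the following, again for some positive $c,C$.

(B1) $p_0$ is bounded, and $P_0(|X|>t)\le C\exp(-t^c)$ for all $t>0$.

(B2) $\epsilon_n\lesssim n^{-c}$.

**Theorem 2** *Suppose that (A1), (A2), (B1) and (B2) hold, and let $\gamma\ge3$. There is $C$ such that the following event has posterior probability tending to one in $P_0$-probability: $h(p,p_0)\le(\log n)^C\epsilon_n$, and*
$$N(\Sigma)\le(\log n)^C\{N(\Sigma+\Lambda)+nb^2(\Lambda)\}\tag{5}$$
*for all $\Lambda\in\mathcal S$ with $n^{-\gamma}I\preceq\Lambda\preceq I$.*

The Hellinger bound follows by standard arguments, and the new assertion is (5). Suppose that smoothing by $\Lambda$ would cause a squared bias much smaller than $N(\Sigma)/n$. Then (5) says that adding $\Lambda$ to $\Sigma$ reduces the complexity by at most a logarithmic factor, so the posterior has essentially done this smoothing already. The comparison of $\Sigma$ with $\Sigma+\Lambda$ parallels the comparison of a kernel with its convolutions in the selection rule of Goldenshluger and Lepski (2011).

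## 4 Density derivatives

Let $\beta_1,\dots,\beta_d$ be positive real numbers with harmonic mean $\beta^*$ and minimum $\beta_{\min}$. Put $\Lambda_\epsilon=\mathrm{diag}(\epsilon^{2/\beta_1},\dots,\epsilon^{2/\beta_d})$. We express smoothness by the following condition, which implies (B2).

(B3) $b(\Lambda_\epsilon)\lesssim\epsilon$ for $0<\epsilon\le1$.

In the isotropic case, (B3) reads $b(\sigma^2I)\lesssim\sigma^\beta$. Shen et al (2013) established this bound for their locally $\beta$-Hölder densities, and it is the basis of their Hellinger rates.

*Remark 1* Condition (B3) holds for $p_0=w\phi$ whenever $w$ is bounded, bounded away from zero, and $\beta_j$-Hölder in the $j$th variable uniformly in the others. Indeed, Jackson's inequality (Nikol'skii, 1975) gives $\|w-K_{\Lambda_\epsilon}*w\|_\infty\lesssim\epsilon$. By uniform continuity, $K^\sharp_{\Lambda_\epsilon}*w>0$ for small $\epsilon$, so that $K_{\Lambda_\epsilon}*w\in\mathcal M(\Lambda_\epsilon)$. By Lemma 1, its product with $\phi$ lies in $\mathcal M(\Lambda_\epsilon/2)$. Normalizing and rescaling $\epsilon$ gives (B3). This class is a counterpart on $\mathbb R^d$ of the positive Hölder densities of Shen and Ghosal (2017).

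**Theorem 3** *Suppose that (A1), (A2), (B1) and (B3) hold, and that either*

*(i) $\beta_1=\dots=\beta_d$, or*

*(ii) $\kappa=1$ and $\mathcal S$ contains the positive diagonal matrices.*

*Let $\rho=\sum_jr_j/\beta_j<1$, and let $\epsilon_n$ be given by (4). Then, for some $C$,*
$$E_0\Pi_n\big\{\|D^rp-D^rp_0\|_s\le(\log n)^C\epsilon_n^{1-\rho}\ \text{ for all }1\le s\le2\big\}\to1.$$
*If $\rho+d/(2\beta^*)<1$, the same holds for the $L_\infty$-norm with the bound $(\log n)^C\epsilon_n^{1-\rho-d/(2\beta^*)}$.*

**Corollary 1** *Suppose that (A1), (B1) and (B3) hold. The following contraction rates hold in $L_s$, $1\le s\le2$, up to logarithmic factors.*

*(a) Let $\Sigma^{-1/2}$ be Wishart, or diagonal with independent gamma entries. Then each $D^rp$ with $\sum_jr_j/\beta_j<1$ contracts at the rate*
$$n^{-\beta^*(1-\sum_jr_j/\beta_j)/(2\beta^*+d)}.$$

*(b) Let $\Sigma$ be inverse-Wishart, and suppose that $2/\beta_{\min}\le\sum_j1/\beta_j$. Then the array of all derivatives of total order $m<\beta_{\min}$ contracts at the rate*
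$$n^{-\beta^*(1-m/\beta_{\min})/(2\beta^*+d)}.$$
*In particular, for isotropic smoothness $\beta$ and every $d\ge2$, the rate is $n^{-(\beta-m)/(2\beta+d)}$.*

These rates are minimax over Hölder balls in the class of Remark 1, by the usual application of Assouad's lemma (Tsybakov, 2009). With $\epsilon=n^{-\beta^*/(2\beta^*+d)}$, one perturbs $\phi$ on the unit cube by about $n\epsilon^2$ disjoint mean-zero bumps with sides $\epsilon^{1/\beta_j}$ and height of order $\epsilon$. Their derivatives $D^r$ have size $\epsilon^{1-\rho}$. For (b), one differentiates in the roughest direction.

Part (a) is the rate that Shen and Ghosal (2017) obtained for splines with known integer smoothness levels. In that case the $L_\infty$-bound of Theorem 3 also matches theirs up to logarithmic factors. Here the levels are unknown and need not be integers. When $\mathcal S$ contains all positive definite matrices, (A1) and (A2) are invariant under rotations, so the axes in (B3) may be any unknown orthonormal system.

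## 5 Discussion

Under the conditions above, a Dirichlet mixture needs no retuning for derivatives. The proof of Theorem 3 shows that posterior draws inherit the smoothness of the truth up to logarithmic factors; see (13). The Dirichlet process supplies the necessary penalty, because thin kernels require many atoms and many atoms are unlikely under the prior.

Some questions remain. We have not optimized the logarithmic factors, and the $L_\infty$-bound is slower than the minimax rate. For the inverse-Wishart prior, the second term in (3) can dominate. As a result, in dimension one we obtain only $n^{-(\beta-m)/(2\beta+2)}$, in line with the density rate of Shen et al (2013). For the same reason, under anisotropy we have not shown that this prior attains the faster rates available for derivatives in the smoother directions.

## 6 Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. Put
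$$\ell=(\log n)^a,\qquad B=\{|x|\le\ell\},\qquad Q=[-\ell^2/2,\ell^2/2)^d,$$
where $a\ge2$. Under (B1), we take $a$ so large that $P_0(B^c)\le n^{-2}$. Let $\mathcal S_n=\{A\in\mathcal S:n^{-\gamma}I\preceq A\preceq I\}$, with $\gamma\ge3$ fixed. Write $L(g)=\prod_ig(X_i)$ and $Z=\int L(p)\,d\Pi$.

A quantity is *negligible* if it is $O(e^{-c\ell^2})$. It remains negligible after multiplication by $e^{C\ell}$ or by a power of $n$. *Periodic* means invariant under $\ell^2\mathbb Z^d$, and the corresponding frequencies lie in $2\pi\ell^{-2}\mathbb Z^d$. For $A\preceq I$ and $t\ge1$, at most $C(\ell^2t)^d(\det A)^{-1/2}$ of these frequencies satisfy $|\omega|_A\le t$.

We use repeatedly the elementary inequalities
$$\Big|\int(f-g)G\Big|\le2h(f,g)\|G\|_{2,f}+h^2(f,g)\|G\|_\infty,\qquad \|G\|_{2,g}\le\|G\|_{2,f}+h(f,g)\|G\|_\infty.\tag{6}$$

*Proof (Lemma 1)* Part (a) is the convolution property of normal laws. Part (b) follows from
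$$\phi_A(x-y)\phi_A(x-z)=\phi_{2A}(y-z)\,\phi_{A/2}\{x-(y+z)/2\}.$$
For (c), we have $G=K_A*G$, so $1+G=\phi_A*(1+K_A^\sharp*G)$. Take $c_0=1/(2\|K^\sharp\|_1)$. All three constructions preserve periodicity of the mixing measures. ∎

**Lemma 2** *Assume (A1) and (A2), and suppose that all $X_i\in B$. Let $A\in\mathcal S_n$ and $q=\phi_A*\mu$, where $\mu$ is either a probability measure or a periodic measure with $\mu(Q)\le1+1/n$. Then $L(q)\le Z\exp\{\ell^CN(A)\}$.*

*Proof* The part of $\mu$ outside $Q$ contributes negligibly to $q$ on $B$. Remove it, add $4e^{-\ell}$ times Lebesgue measure on $Q$, and normalize. The resulting probability measure $\mu_1$ satisfies
$$\phi_A*\mu_1\ge(q+e^{-\ell})/(1+2/n)\quad\text{on }B.$$
Negligible errors are therefore of relative size $O(1/n)$ on $B$.

By Carathéodory's theorem, there is a probability measure $\mu_2$ on the closure of $Q$, with $J\le\ell^CN(A)$ atoms, whose Fourier coefficients agree with those of $\mu_1$ for $|\omega|_A\le\ell$. Comparing Fourier series shows that the periodizations of $\phi_A*\mu_1$ and $\phi_A*\mu_2$ differ negligibly. Hence so do the two functions on $B$.

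Partition $\mathbb R^d$ into cubes of side $n^{-\gamma-2}$, and let $U_j$ be those charged by $\mu_2$. Consider the event
$$F(U_j)\ge\mu_2(U_j)/(1+1/n)\ \text{ for all }j,\qquad(1-n^{-2})A\preceq\Sigma\preceq A.$$
On it, $\phi_\Sigma(x-\theta')\ge e^{-1/n}\phi_A(x-\theta)$ whenever $\theta,\theta'$ lie in the same cube and $|A^{-1/2}(x-\theta)|\le\ell$. More distant atoms contribute negligibly. Thus $p\ge(1-C/n)q$ on $B$, and $L(p)\gtrsim L(q)$.

It remains to bound the prior probability of the event. Write $F=Y/Y(\mathbb R^d)$, where $Y$ is a gamma process with shape measure $\alpha$, and put $\xi=1/(4nJ)$. The condition on $F$ holds if $Y(U_j)-\mu_2(U_j)\in[\xi,2\xi]$ for each $j$ and $Y$ has mass at most $1/(2n)$ elsewhere. These events are independent. By (A1), $\alpha(U_j)\ge e^{-\ell^C}$, so the form of the gamma density shows that each has probability at least $e^{-\ell^C}$. Together with (A2), this gives the lower bound $\exp\{-\ell^CN(A)\}$. ∎

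*Proof (Theorem 1)* By the definition of the posterior, $\Pi_n\{L(p)<Z/n\}\le1/n$. Suppose that $L(p)\ge Z/n$. We may assume $N(\Sigma)\le n$, since otherwise the bound is trivial. Then $\Sigma_*\succeq n^{-2}I$.

Let $A=\Sigma_*/\ell^{24}$, and let $G\in\mathcal B(A)$ satisfy $\|G\|_\infty\le c_0$. By Lemma 1, $p(1+G)/(1+\int pG)$ is a probability density in $\mathcal M(A/2)$. Applying Lemma 2 to it and using $Z\le nL(p)$, we get
$$\mathbb P_n\log(1+G)\le\int pG+\ell^CN(\Sigma)/n.\tag{7}$$
Put $\delta^2=N(\Sigma)/n$ and $g=K_H*\mathbb P_n-K_H*p$. Take $G=c\delta\,K_H*\mathrm{sign}(g)$ with $c$ small. Since $\log(1+G)\ge G-G^2$, inequality (7) gives $c\delta\|g\|_1\le\ell^C\delta^2$. Finally, $\|p-K_H*p\|_1\lesssim1/n$ by (1). ∎

From now on we assume the conditions of Theorem 2. By rounding entries, choose a set $\mathcal A_n\subset\mathcal S$ of at most $n^C$ matrices between $n^{-\gamma}I/2$ and $I$, such that each $A\in\mathcal S_n$ has an $A'\in\mathcal A_n$ with $A/2\preceq A'\preceq A$.

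For $\Lambda\in\mathcal A_n$, put $b_\Lambda=b(\Lambda)+n^{-1/2}$. Choose a density $f_\Lambda\in\mathcal M(\Lambda)$ with $h(p_0,f_\Lambda)\lesssim b_\Lambda$ and $f_\Lambda\ge n^{-2}$ on $B$. The second property is obtained by giving weight $1/n$ to the uniform mixing distribution on $Q$.

**Lemma 3** *There are events $\mathcal E_n$, of probability tending to one, on which all $X_i\in B$ and:*

*(a) $L(p_0)\le L(f_\Lambda)\exp(\ell^3nb_\Lambda^2)$ for all $\Lambda\in\mathcal A_n$;*

*(b) $\mathbb P_n\log(1+G)\ge P_0G-2P_0G^2-\ell^CN(A)/n$ for all $A\in\mathcal S_n$ and $G\in\mathcal B(A)$ with $\|G\|_\infty\le1/2$;*

*(c) $\mathbb P_n(E)\le2P_0(E)+\ell/n$ for all ellipsoids $E$.*

*Proof* (a) For $0\le t\le e^\ell$ we have $t^{1+1/\ell}\le t+(t-1)/\ell+C(\sqrt t-1)^2$. Take $t=p_0/f_\Lambda$ and integrate against $f_\Lambda$ over $B$. Since $\int_{B^c}f_\Lambda\lesssim b_\Lambda^2$, this gives
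$$\int_Bp_0(p_0/f_\Lambda)^{1/\ell}\le1+Cb_\Lambda^2.$$
Markov's inequality and a union bound prove the claim.

(b) It suffices to consider $A\in\mathcal A_n$. Let $\tilde G$ be the periodic extension of $G|_Q$. On $B$, the function $G=K_A*G$ differs from $K_A*\tilde G$ by $O(e^{-c\ell})$. The latter is a bounded trigonometric polynomial in a space of dimension at most $\ell^CN(A)$. Hence the class has a $1/n$-net for the supremum norm on $B$, with centers in the class and with log-cardinality at most $\ell^CN(A)$. For each center,
$$E_0\prod_i\{1+G(X_i)\}^{-1}\le\exp(-nP_0G+2nP_0G^2).$$
Apply Markov's inequality and a union bound. Passing from a center to a general $G$ changes both sides of (b) by $O(1/n)$.

(c) The relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al, 2005) bounds the probability that $\mathbb P_n(E)-P_0(E)>t\sqrt{\mathbb P_n(E)}$ for some $E$ by $4S_{2n}e^{-nt^2/4}$. The shatter coefficient $S_{2n}$ of ellipsoids is polynomial in $n$. Take $t^2=\ell/n$. ∎

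In the stick-breaking representation (Sethuraman, 1994), the number of atoms needed to leave remaining mass at most $e^{-t}$ is one plus a Poisson variable with mean $t\alpha(\mathbb R^d)$. We use this fact in the next two lemmas.

**Lemma 4** *If $\|p-p_0\|_1\le1/4$, then $\Sigma\preceq CI$. Moreover, for all $x>0$,*
$$\Pi\{\|p-p_0\|_1\le1/4,\ N(\Sigma)\ge x\}\le Ce^{-cx}.$$

*Proof* Fix a ball $B_0$ with $P_0(B_0)\ge7/8$. Then $3/4\le\int_{B_0}p\lesssim\|\Sigma\|^{-1/2}$, which is the first claim.

Let $J$ be the number of atoms $\theta_j$ needed to reach mass $7/8$. For a suitable constant $t$, the union $E$ of the $J$ ellipsoids $\{y:|\Sigma^{-1/2}(y-\theta_j)|\le t\}$ has $p$-probability at least $3/4$. Since $p_0$ is bounded,
$$1/2\le P_0(E\cap B_0)\lesssim J\det(I+\Sigma^{-1})^{-1/2}.$$
Thus $N(\Sigma)\ge x$ implies $J\ge cx$ or $\|\Sigma^{-1}\|^{\kappa/2}\ge x/2$. Each event has prior probability at most $Ce^{-cx}$. ∎

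**Lemma 5** *With posterior probability tending to one in $P_0$-probability:*

*(a) $h(p,p_0)\le\ell^C\epsilon_n$ and $N(\Sigma)\le n$;*

*(b) for a constant $C_1$, with $\eta^2=\ell^{C_1}N(\Sigma)/n$,*
$$\Big|\int(p_0-p)G\Big|\le\eta\|G\|_{2,p_0}+\eta^2\|G\|_\infty\quad\text{for all }G\in\mathcal B(\Sigma_*/\ell^{24});\tag{8}$$

*(c) $\|p\|_\infty\le\ell^C$.*

*Proof* We work on $\mathcal E_n$ and may assume $L(p)\ge Z/n$.

(a) Apply Lemmas 2 and 3(a) to a matrix in $\mathcal A_n$ that attains (4) up to a constant. This gives $Z\ge e^{-y}L(p_0)$, where $y=\ell^Cn\epsilon_n^2$ satisfies $\ell^2\le y=o(n)$. Since $E_0\{1_{\mathcal E_n}\Pi_n(\mathcal D)\}\le e^y\Pi(\mathcal D)$, sets of prior probability $O(e^{-2y})$ can be discarded. We may therefore assume that $\|\Sigma^{-1}\|\le n^2$ and that the first $\lceil3y\rceil$ atoms of $F$ carry mass at least $1-e^{-2\ell}$.

On $B$, each normal component is then either at most $e^{-2\ell}$ throughout, or the exponential of a quadratic with coefficients bounded by $n^C$. Discretizing coefficients and weights divides these densities into $e^{C\ell y}$ groups, each of diameter at most $e^{-\ell}$ in the supremum norm on $B$. Let $g$ be the upper envelope of a group, set to zero outside $B$. For any $p$ in the group,
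$$\int\sqrt{gp_0}\le1-h^2(p,p_0)/2+1/n.$$
Hence the probability that $L(g)\ge e^{-y}L(p_0)/n$ is at most $\sqrt n\exp\{1+y/2-nh^2(p,p_0)/2\}$. A union bound gives $nh^2(p,p_0)\lesssim\ell y$. Lemma 4 now allows us to discard $\{N(\Sigma)>Cy\}$.

(b) Combining (7) with Lemma 3(b) gives
$$\int(p_0-p)G\le2\|G\|_{2,p_0}^2+\eta_0^2\quad\text{if }\|G\|_\infty\le c_0,$$
where $\eta_0^2=\ell^CN(\Sigma)/n$. For general $G$, apply this to $\pm tG$ with $t=\min(\eta_0/\|G\|_{2,p_0},\,c_0/\|G\|_\infty)$.

(c) Introduce latent locations $\theta_i\sim F$ with $X_i\sim N(\theta_i,\Sigma)$. Condition on a $\Sigma$ with $N(\Sigma)\le n$ and $\Sigma\preceq CI$. Given the data and the other locations, the law of $\theta_i$ is proportional to
$$\phi_\Sigma(X_i-\theta)\Big(\alpha+\sum_{j\ne i}\delta_{\theta_j}\Big)(d\theta).$$
By (A1), the normalizing constant is at least $e^{-\ell^C}$. So, for a sufficiently large power $t$ of $\ell$, we have $|\Sigma^{-1/2}(X_i-\theta_i)|\le t$ for all $i$ with probability at least $1-1/n$.

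Given the locations, $F=W_0F_0+\sum_iW_i\delta_{\theta_i}$, where $F_0$ is a probability measure and the weights are Dirichlet with parameters $(\alpha(\mathbb R^d),1,\dots,1)$. All weights are at most $\ell/n$ with probability tending to one. Then
$$p(x)\le\frac{\ell}{n\sqrt{\det\Sigma}}\Big[2+\#\{i:|\Sigma^{-1/2}(x-X_i)|\le2t\}\Big].$$
By Lemma 3(c), the count is at most $Cnt^d\sqrt{\det\Sigma}+\ell$. Since $(\det\Sigma)^{-1/2}\le n$, the claim follows. ∎

The next lemma is the main step. It bounds $p$ by a mixture $T$ with thicker kernels, multiplied by a function $u$ whose mean exceeds one by much less than $\eta^2$. It does not require $h(p,f)$ to be small.

**Lemma 6** *Fix $k\ge1$. Let $n^{-2}I\preceq\Sigma\preceq I$, $\Lambda\preceq I$ and $n^{-1/2}\le\eta\le n$. Let $p\in\mathcal M(\Sigma)$ and $f\in\mathcal M(\Lambda)$ be probability densities such that*
$$\Big|\int(f-p)G\Big|\le\eta\|G\|_{2,f}+\eta^2\|G\|_\infty\quad\text{for all }G\in\mathcal B(\Sigma/\ell^{24}).\tag{9}$$
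*Then there are positive functions $u$ and $T$ with*
$$p\le uT,\qquad\int fu\le1+\ell^{-k}\eta^2+1/n,$$
*where $T\in\mathcal M\{(\Sigma+\Lambda)/\ell^{2k+29}\}$ has a periodic mixing measure with mass at most $1+1/n$ on $Q$.*

*Proof* Replace $p$ and $f$ by their periodizations plus the constant $e^{-\ell}$. Both functions increase, their integrals over $Q$ are at most $1+n^{-2}$, and (9) still holds for periodic $G$ with integrals taken over $Q$. It suffices to treat these new functions. In this proof, integrals, norms and Hellinger distances of periodic functions are over $Q$, while convolutions are over $\mathbb R^d$. We write $\approx$ for equality up to a uniformly negligible error, and put $V=\Sigma+\Lambda$.

*Step 1: regular mixtures.* For $n^{-3}I\preceq A\preceq I$, call $g$ *$A$-regular* if $g=\phi_A*\mu$ with $\mu$ periodic, $\mu(Q)\le2$ and $g\ge e^{-\ell}/2$. Such a function is at most $n^C$, and
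$$\Big|\frac{g(x+z)}{g(x)}-1\Big|\lesssim\sqrt\ell\,|A^{-1/2}z|\qquad(x\in\mathbb R^d,\ z\in\mathbb C^d,\ |A^{-1/2}z|\le1/\ell).\tag{10}$$
To see this, put $v=A^{-1/2}(x-\theta)$ and $w=A^{-1/2}z$. The shift multiplies the component at $\theta$ by $\exp(-v^Tw-w^Tw/2)$, which is $1+O(\sqrt\ell|w|)$ for $|v|\le4\sqrt\ell$. The other components change in total by at most
$$n^C|w|e^{-2\ell}\int e^{-|v|^2/8}\,d\mu(\theta)\lesssim|w|e^{-\ell}.$$

Say that a function has *$A$-band $t$* if it differs negligibly from a real trigonometric polynomial with frequencies in $\{|\omega|_A\le t\}$. By (10), a fixed real power of an $A$-regular function is holomorphic and bounded by $e^{C\ell}$ on the tube $|A^{-1/2}\mathrm{Im}\,z|\le1/\ell$. This property is preserved by products and by convolution with probability densities. Shifting the contour bounds the Fourier coefficients of such a function by $\exp(C\ell-|\omega|_A/\ell)$. All these functions therefore have $A$-band $\ell^3$.

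*Step 2: a slowly varying weight.* Put
$$m=\phi_{\Sigma/\ell^4}*f,\qquad\tilde p=\phi_{\Sigma/\ell^4}*p,\qquad g=p/\tilde p-1.$$
Then $m$ is $V/\ell^4$-regular, and (10) applied to $p$ gives $\|g\|_\infty\lesssim\ell^{-1/2}$. Also,
$$\bar K_A*m\lesssim m,\qquad\bar K_A*\sqrt m\lesssim\sqrt m\qquad\text{for }A\preceq V/\ell^{14}.\tag{11}$$
Indeed, (10) applies to shifts $z$ with $|A^{-1/2}z|\le\ell^4$, and the remaining mass of $\bar K_A$ is negligible.

Let $w=(m-\tilde p)/(m+\tilde p)$ and $\Delta=\int(m-\tilde p)w$. The function $G=\phi_{\Sigma/\ell^4}*w$ has $\Sigma$-band $\ell^3$ and satisfies
$$\|G\|_\infty\le1,\qquad\int(f-p)G=\Delta,\qquad\|G\|_{2,f}^2\le\int mw^2\le\Delta.$$
Hence (9) gives $h^2(m,\tilde p)\le\Delta\lesssim\eta^2$. Since $p=\tilde p(1+g)$, the function $p_1=m(1+g)$ satisfies $h(p,p_1)\lesssim\eta$.

Now let $G$ have $\Sigma$-band $\ell^{11}$ and be bounded by $e^{C\ell}$. Applying (9) to $G^2$ gives $\|G\|_{2,f}\lesssim\|G\|_{2,p}+\eta\|G\|_\infty$, up to a negligible term. Together with (6) and (9), this shows that, again up to a negligible term,
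$$\Big|\int(f-q)G\Big|\lesssim\eta\|G\|_{2,m}+\eta^2\|G\|_\infty\quad\text{whenever }0\le q\le2m,\ h(p,q)\lesssim\eta.\tag{12}$$

*Step 3: a thicker mixture close to $p$.* Let $R$ denote convolution with $K_{V/\ell^{14}}$. Put $\psi=\sqrt m\,g$ and $G_1=m^{-1/2}R\psi$. By Step 1, $\psi$ has $\Sigma$-band $\ell^5$ and $m^{-1/2}$ has $V$-band $\ell^5$. Thus $G_1$ has $V$-band $3\ell^7$, and $\|G_1\|_\infty\lesssim\ell^{-1/2}$ by (11). Define
$$q=m\big(1+K_{V/(9\ell^{14})}*G_1\big)\approx m+\sqrt m\,R\psi.$$
Then $q/m\to1$ uniformly, and $q$ is $V/\ell^{16}$-regular by Lemma 1. Since $p_1=m+\sqrt m\,\psi$, we have $h(p_1,q)\lesssim D+\eta$, where $D=\|\psi-R\psi\|_2$.

To bound $D$, put $v=m^{-1/2}(1-R)^2\psi$. The symmetry and boundedness of $R$, together with (11), give
$$D^2=\int(p_1-m)v,\qquad\|v\|_{2,m}\lesssim D,\qquad\|v\|_\infty\lesssim1.$$
The operator $1-R$ removes all frequencies with $|\omega|_V\le\ell^7$. So, up to a negligible error, $v$ is a trigonometric polynomial whose frequencies satisfy
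$$|\omega|_\Sigma\le2\ell^5,\qquad|\omega|_V\ge\ell^7-\ell^5.$$
These frequencies have $|\omega|_\Lambda\ge|\omega|_V-|\omega|_\Sigma\ge\ell$. Since $f,m\in\mathcal M(\Lambda)$, it follows that $\int fv\approx0\approx\int mv$. By (12),
$$D^2\approx\int(p_1-f)v\lesssim\eta D+\eta^2.$$
Therefore $D\lesssim\eta$ and $h(p,q)\lesssim\eta$.

*Step 4: construction of $u$ and $T$.* Let $S=V/\ell^{2k+28}$, $\bar p=\phi_S*p$ and $\bar q=\phi_S*q$. Define
$$T=q\,\{\phi_S*(\bar p/\bar q)\},\qquad u=\frac pq\,\{\phi_S*(\bar q/\bar p)\}.$$
The Cauchy–Schwarz inequality gives $uT\ge p$, and Lemma 1 gives $T\in\mathcal M(S/2)$. By the symmetry of $\phi_S$, we have $\int T=\int p$ and $\int qu=\int q$. This proves the assertions about $T$, and it shows that
$$\int f(u-1)=\int(f-q)(u-1).$$

The functions $p,q,\bar p,\bar q$ are all $\Sigma/\ell^{16}$-regular. Hence $u$ has $\Sigma$-band $\ell^{11}$, whatever the value of $k$. Frequencies in this band with $|\omega|_V>\ell^{12}$ have $|\omega|_\Lambda\ge\ell^9$, and there the Fourier coefficients of $f$ and $q$ are negligible. With $A=V/\ell^{24}$, we obtain
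$$\int f(u-1)\approx\int(f-q)G,\qquad G=K_A*(u-1),$$
and $G$ also has $\Sigma$-band $\ell^{11}$.

It remains to show that $G$ is small. For $z\in\mathbb R^d$, define probability densities on $\mathbb R^d$ by
$$p_z(x)=\phi_S(x-z)p(x)/\bar p(z),\qquad q_z(x)=\phi_S(x-z)q(x)/\bar q(z).$$
Let $\tau(z)\le2$ be their $L_1(\mathbb R^d)$-distance. From the definition of $u$,
$$G(y)=\int_{\mathbb R^d}\int_{\mathbb R^d}K_A(y-x)\frac{\bar q(z)}{q(x)}\{p_z(x)-q_z(x)\}\,dx\,dz.$$
Since $p_z-q_z$ integrates to zero, we may subtract from $K_A(y-x)\bar q(z)/q(x)$ its value at $x=z$. The region $|S^{-1/2}(x-z)|>\ell$ contributes negligibly.

In the remaining region, $|A^{-1/2}(x-z)|\le\ell^{-k-1}$. By (10), $q(z)/q(x)=1+O(\ell^{-k-1})$ there, and $\bar q/q\to1$ uniformly. Using $|K|+|\nabla K|\lesssim\bar K$, we conclude that, up to a negligible term,
$$|G|\lesssim\ell^{-k-1}\,\bar K_A*\tau.$$

The triangle inequality in $L_2(\mathbb R^d)$ gives $\sqrt{\bar q(z)}\,h(p_z,q_z)\le2h\{\bar p(z)p_z,\bar q(z)q_z\}$. Hence
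$$\bar q\,\tau^2\lesssim\phi_S*(\sqrt p-\sqrt q)^2,\qquad\int m\tau^2\lesssim h^2(p,q)\lesssim\eta^2.$$
By Jensen's inequality and (11), $\|G\|_{2,m}\lesssim\ell^{-k-1}\eta$. Also $\|G\|_\infty\lesssim\ell^{-k-1}$. Now (12) yields $\int f(u-1)\lesssim\ell^{-k-1}\eta^2$, which completes the proof. ∎

*Proof (Theorem 2)* The Hellinger bound is Lemma 5(a). For $\Lambda\in\mathcal A_n$ and $x\in\{1,2,4,\dots\}$ with $x\le n$, let $\mathcal D(\Lambda,x)$ be the set of $(F,\Sigma)$ that satisfy (8) and
$$\|p-p_0\|_1\le1/4,\qquad x\le N(\Sigma)\le\min(2x,n),\qquad x\ge\ell^{C_3}\{N(\Sigma+\Lambda)+nb_\Lambda^2\}.$$
The constant $C_3\ge4$ is chosen below. These sets do not depend on the data. By Lemma 5 and the choice of $\mathcal A_n$, it suffices to show that their union has vanishing posterior probability.

Fix a nonempty $\mathcal D=\mathcal D(\Lambda,x)$, and write $f=f_\Lambda$. On $\mathcal D$ we have $h(p_0,f)\le\eta$. By (6) and (8), condition (9) holds with $\Sigma_*$ and $3\eta$ in place of $\Sigma$ and $\eta$. Apply Lemma 6 with $k=C_1+2$. Its formulas define $u$ and $T$ measurably in $(F,\Sigma)$, and
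$$\Big(\int fu\Big)^n\le e^{1+x/\ell}.$$

By Lemma 4, $\Sigma_*\succeq c\Sigma$ on $\mathcal D$. So, on $\mathcal E_n$, Lemma 2 gives $L(T)\le Z\exp\{\ell^{C_2}N(\Sigma+\Lambda)\}$, with $C_2$ independent of $C_3$. Take $C_3=\max(C_2+1,4)$. Since $p\le uT$, on $\mathcal E_n$ we have
$$\Pi_n(\mathcal D)\le e^{x/\ell}\int_{\mathcal D}L(u)\,d\Pi.$$
Lemma 3(a) also gives $L(p_0)\le e^{x/\ell}L(f)$ on $\mathcal E_n$. Changing the sampling density from $p_0$ to $f$, and using Fubini's theorem and Lemma 4, we get
$$E_0\{1_{\mathcal E_n}\Pi_n(\mathcal D)\}\le e^{2x/\ell}\int_{\mathcal D}\Big(\int fu\Big)^nd\Pi\le Ce^{3x/\ell-cx}.$$
Here $x\ge\ell^4$, and there are at most $n^C$ pairs $(\Lambda,x)$. The sum of these bounds tends to zero. ∎

*Proof (Theorem 3)* We work on the events of Lemma 5 and Theorem 2, with $\gamma=\max(3,2/\beta_{\min})$. Put $\delta^2=N(\Sigma)/n\in[1/n,1]$.

We first bound $\Sigma$ from below. Take $\Lambda=\Lambda_\epsilon$ in (5), with $\epsilon$ equal to $\delta$ divided by a sufficiently large power of $\ell$. By (B3), the bias term is absorbed by the left side, so
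$$N(\Sigma)\le\ell^CN(\Sigma+\Lambda).$$
Suppose that the determinant term of $N(\Sigma+\Lambda)$ is at least as large as the other term, as it always is in case (ii). Since $\Sigma\preceq CI$, we get
$$\det(I+\Sigma^{-1/2}\Lambda\Sigma^{-1/2})=\frac{\det(\Sigma+\Lambda)}{\det\Sigma}\le\ell^C,$$
and therefore $\Lambda\preceq\ell^C\Sigma$. Otherwise we are in case (i), and $\|\Sigma^{-1}\|\le\ell^C\|\Lambda^{-1}\|$. This gives the same conclusion because $\Lambda$ is scalar. Thus, for some $C_4$,
$$\Lambda_\epsilon\preceq\Sigma\quad\text{for all }\epsilon\le\delta\ell^{-C_4}.$$

Next let $H$ be as in Theorem 1, and put $g=K_H*(p_0-p)$. Apply (8) to $K_H*\mathrm{sign}(g)$ and to $K_H*g$. Since $p_0$ is bounded and $\|p\|_\infty\le\ell^C$, this gives
$$\|g\|_1\le\ell^C\delta,\qquad\|g\|_2^2\le\ell^C(\delta\|g\|_2+\delta^2).$$
By (1) and the inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, it follows that $\|p-K_H*p_0\|_s\le\ell^C\delta$ for $s=1,2$.

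Let $R_\epsilon$ denote convolution with $K_{\Lambda_\epsilon/t_\epsilon^2}$, where $t_\epsilon^2=8\log(e/\epsilon)$. We claim that
$$\|(1-R_\epsilon)p_0\|_s\lesssim\epsilon,\qquad\|(1-R_\epsilon)p\|_s\le\ell^C\epsilon\qquad(0<\epsilon\le1,\ s=1,2).\tag{13}$$
Choose a density $f\in\mathcal M(\Lambda_\epsilon)$ with $h(p_0,f)\lesssim\epsilon$. By (1), $\|(1-R_\epsilon)f\|_1\lesssim\epsilon^2$, which gives the first bound for $s=1$. For $s=2$, put $v=(1-R_\epsilon)^2p_0$. This function is bounded and $|\int fv|\lesssim\epsilon^2$, so (6) gives
$$\|(1-R_\epsilon)p_0\|_2^2=\int p_0v\lesssim\epsilon\|(1-R_\epsilon)p_0\|_2+\epsilon^2.$$

For the second bound in (13), suppose first that $\epsilon\le\delta\ell^{-C_4}$. Then $p\in\mathcal M(\Lambda_\epsilon)$, and the bound follows from (1) and $\|p\|_\infty\le\ell^C$. For larger $\epsilon$, the fact that convolutions commute gives
$$\|(1-R_\epsilon)p\|_s\lesssim\|p-K_H*p_0\|_s+\|(1-R_\epsilon)p_0\|_s\le\ell^C\epsilon.$$
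This proves (13).

Finally, put $w=p-p_0$. Parts (a) and (c) of Lemma 5 give $\|w\|_s\le\ell^C\epsilon_n$ for $s=1,2$. With $\xi_j=2^{-j}\epsilon_n$, write
$$w=\sum_{j\ge0}w_j,\qquad w_0=R_{\xi_0}w,\qquad w_j=(R_{\xi_j}-R_{\xi_{j-1}})w\quad(j\ge1).$$
By (13), the series converges in $L_s$ and $\|w_j\|_s\le\ell^C\xi_j$. The Fourier transform of $w_j$ is supported in the box $|\omega_i|\le2t_{\xi_j}\xi_j^{-1/\beta_i}$, $i=1,\dots,d$. Bernstein's inequality for band-limited functions yields
$$\sum_j\|D^rw_j\|_s\le\ell^C\sum_j(1+j)^C\xi_j^{1-\rho}\le\ell^C\epsilon_n^{1-\rho}.$$
This proves that $D^rw$ exists in $L_1\cap L_2$ and satisfies the stated bound. Intermediate values of $s$ follow by interpolation.

For the supremum norm, the Cauchy–Schwarz inequality on the Fourier side gives
$$\|D^rw_j\|_\infty\lesssim t_{\xi_j}^{d/2}\,\xi_j^{-d/(2\beta^*)}\|D^rw_j\|_2.$$
When $\rho+d/(2\beta^*)<1$, summing these bounds gives the last assertion. ∎

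*Proof (Corollary 1)* We have $N(\Lambda_\epsilon)\lesssim\epsilon^{-d/\beta^*}+\epsilon^{-\kappa/\beta_{\min}}$, and in both parts the first term dominates. Hence $\epsilon_n\lesssim n^{-\beta^*/(2\beta^*+d)}$. Part (a) is case (ii) of Theorem 3. For (b), note that $\epsilon^{2/\beta_{\min}}I\preceq\Lambda_\epsilon$, so (B3) also holds with all smoothness levels equal to $\beta_{\min}$. Case (i) then applies with $\rho=m/\beta_{\min}$ and the same $\epsilon_n$. ∎

## References

Bariletto N, Le D, Rinaldo A, Ho N (2026) Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: a survey of some recent advances. ESAIM Probab Stat 9:323–375

Chacón JE, Duong T (2013) Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting. Electron J Stat 7:499–532

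Dolera E, Favaro S, Giordano M (2026) Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130

Ghosal S, van der Vaart A (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Ann Statist 29:1233–1263

Ghosal S, van der Vaart A (2007) Posterior convergence rates of Dirichlet mixtures at smooth densities. Ann Statist 35:697–723

Giné E, Nickl R (2011) Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. Ann Statist 39:2883–2911

Goldenshluger A, Lepski O (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Ann Statist 39:1608–1632

Grünwald P, de Heide R, Koolen W (2024) Safe testing. J Roy Statist Soc, Ser B 86:1091–1128

Knapik B, Salomond JB (2018) A general approach to posterior contraction in nonparametric inverse problems. Bernoulli 24:2091–2121

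Kruijer W, Rousseau J, van der Vaart A (2010) Adaptive Bayesian density estimation with location-scale mixtures. Electron J Stat 4:1225–1257

Lucy LB (1974) An iterative technique for the rectification of observed distributions. Astron J 79:745–754

Naulet Z (2022) Adaptive Bayesian density estimation in sup-norm. Bernoulli 28:1284–1308

Nikol'skii SM (1975) Approximation of Functions of Several Variables and Imbedding Theorems. Springer

Politis DN, Romano JP (1999) Multivariate density estimation with general flat-top kernels of infinite order. J Multivariate Anal 68:1–25

Richardson WH (1972) Bayesian-based iterative method of image restoration. J Opt Soc Amer 62:55–59

Scricciolo C (2014) Adaptive Bayesian density estimation in $L^p$-metrics with Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. Bayesian Anal 9:475–520

Sethuraman J (1994) A constructive definition of Dirichlet priors. Statist Sinica 4:639–650

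Shen W, Ghosal S (2017) Posterior contraction rates of density derivative estimation. Sankhyā A 79:336–354

Shen W, Tokdar ST, Ghosal S (2013) Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. Biometrika 100:623–640

Tsybakov AB (2009) Introduction to Nonparametric Estimation. Springer
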